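# False labels just past the interpolation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the labelling problem of Lyons and Perez Arribas, a cloud of points receives a label when its features fit in a slab of background measure less than $\delta$. We ask how small $\delta$ must be to keep $N$ points of pure noise unlabelled, when $N$ is only slightly larger than the number $D$ of features. Put $\eta=(N-D+1)/N$. For Gaussian noise and affine features, the answer is of order $\eta$.

We show that this law is not distribution-free, even up to powers of $\log(1/\eta)$. For all $N\ge D$ with $\eta$ below an absolute constant, we construct a smooth, compactly supported, isotropic noise, depending on $N$ and $D$, whose samples have affine labels at the level
$$\delta=\eta\,\exp\big(-c\log^{1/4}(1/\eta)\big)$$
with probability tending to one as $\eta\to0$. We do not prove a matching bound in the other direction.

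## 1. Introduction

A pattern found in data is of interest only if noise would not have produced it. Lyons and Perez Arribas (2018) built an unsupervised learning problem on this idea. They call a linear combination of features a *label* for a cloud if it maps the cloud into an interval that the background noise rarely visits. They also bound the probability that pure noise receives a label. The purpose of this paper is to show a limit on how far such a bound can be improved.

### 1.1 False labels

With $D$ features, any $D-1$ points satisfy an exact linear relation. A cloud of $N\ge D$ points therefore has a surplus of
$$m=N-D+1$$
points, which is a fraction $\eta=m/N$ of the cloud.

The bound of Lyons and Perez Arribas carries a factor exponential in $D$, which comes from a net argument. For Gaussian noise and affine features no such factor is needed (Proposition 3):
$$\mathbb P(\text{false label})\le (C\delta/\eta)^m+2e^{-cN}.\tag{1}$$
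Thus a surplus of order $\delta D$ is enough in that case.

It is natural to expect (1) for every noise and every feature map. The level $\delta$ is measured by the noise itself, so a slab in which the noise concentrates cannot be a label.

Our main result, Theorem 14, shows that this expectation is false. When $\eta$ is small, there is a noise whose samples have labels at level $\eta\exp(-c\log^{1/4}(1/\eta))$ with high probability. It satisfies all the hypotheses of Lyons and Perez Arribas, and the labels remain labels when their intervals are doubled.

In terms of sample size, for small $\delta$ and $D\ge1/\delta$, a surplus of $\delta D\exp(c'\log^{1/4}(1/\delta))$ points can be too few. These statements concern the existence of labels, rather than the output of a particular fitting method.

### 1.2 Singular values and minimax fitting

Two lines of work lead to the level $\eta$. The first is the estimate of Rudelson and Vershynin (2009) for the least singular value of a matrix with independent entries, from which (1) follows. Lyons and Perez Arribas cite it, and note that feature matrices lack this independence.

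The second is the theory of randomly sampled convex programs (Campi and Garatti, 2008; for recent exact laws see Calafiore, 2026). Garatti, Campi and Carè (2019) showed that the slab fitted by minimax regression has a measure whose law does not depend on the underlying density. For affine features this law is $\mathrm{Beta}(m,D)$, with mean $m/(N+1)$. So every density admits false labels at a level of order $\eta$.

To our knowledge this is the strongest earlier lower bound on false discoveries in the present regime. Our example lowers the level by a factor that grows faster than any power of $\log(1/\eta)$.

The construction borrows several ideas:

- the filter of Bloom (1970);
- the solution of sparse equations along a random forest (Czech, Havas and Majewski, 1992);
- randomised rounding (Raghavan and Thompson, 1987);
- the correction of a residual by successive majority votes (Kim and Roche, 1998);
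- the placing of successive rounding errors in orthogonal directions (Babai, 1986).

### 1.3 Outline of paper

Section 2 recalls the notion of a label and proves two bounds for comparison. Section 3 describes a block of features in which rounding to a lattice keeps the sample inside a slab and expels almost all other points. Section 4 couples many blocks and gives an algorithm that produces a label. Section 5 deduces the lower bound on false discoveries.

## 2. Labels of pure noise

Let $\mu$ be a probability measure on a space $\mathcal X$, called the background noise. Let $\Phi:\mathcal X\to\mathbb R^D$ be a feature map, and let $\mathcal F_\Phi$ be the span of its coordinates. We write $C,c$ for positive absolute constants that may change from line to line, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Lyons and Perez Arribas, 2018).** Let $0<\delta<1$. A function $f\in\mathcal F_\Phi$ is a *$(\mu,\delta)$-label* for $\mathcal C\subset\mathcal X$ if some interval $I$ contains $f(\mathcal C)\cup\{0\}$ and satisfies $\mu(f\in I)<\delta$.

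We write $\mathrm{FD}_N(\delta)$ for the probability that a cloud of $N$ independent points with law $\mu$ has a $(\mu,\delta)$-label.

**Example 2 (Affine features).** Take $\mathcal X=\mathbb R^{D-1}$ and $\Phi(x)=(1,x)$. Suppose that $\mu$ is compactly supported and *isotropic*, meaning that it has mean zero and identity covariance. Then the isotropy, growth and Orlicz norm hypotheses in Section 4 of Lyons and Perez Arribas (2018) all hold.

The next two propositions follow from standard arguments. They are not used in the construction.

**Proposition 3.** *For affine features, standard Gaussian noise and $N\ge D\ge2$,*
$$\mathrm{FD}_N(\delta)\le (C\delta/\eta)^m+2e^{-cN}.$$

**Proof.** We may assume that $\delta$ is below a small constant. A label gives a unit vector $\theta$ and an interval $J$, of Gaussian measure less than $\delta$, containing $\langle\theta,x\rangle$ for every sample point $x$.

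Except with probability $e^{-N/2}$, the data matrix has operator norm at most $3\sqrt N$. Then $J$ meets $[-3,3]$, so its length is at most $C\delta$. Projecting the columns of the data matrix orthogonally to $(1,\dots,1)$ gives an $(N-1)\times(D-1)$ standard Gaussian matrix with least singular value at most $C\delta\sqrt N$.

By Rudelson and Vershynin (2009, Theorem 1.1), this singular value is at most $t(\sqrt{N-1}-\sqrt{D-2})$ with probability at most $(Ct)^m+e^{-cN}$. It remains to note that $\sqrt{N-1}-\sqrt{D-2}\ge m/(2\sqrt N)$. ∎

**Proposition 4.** *If $\mathcal F_\Phi$ contains the constants and $N\ge D$, then $\mathrm{FD}_N(\delta)\le C^N\delta^{N-D}$ for every noise.*

**Proof.** We use the second sample argument of Vapnik and Chervonenkis (1971), and may assume $\delta\le1/2$. A label gives a set $\{|g|\le1\}$, with $g\in\mathcal F_\Phi$, that contains the cloud and has measure less than $\delta$.

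Extend the sample to $N'=\lceil N/\delta\rceil$ points. With probability at least $e^{-4N}$, no new point falls in this set. Such sets cut out at most $(2eN'/D)^D$ subsets of $N'$ points, since membership is decided by $2N'$ half-spaces in the coefficients of $g$. By symmetry,
$$e^{-4N}\,\mathrm{FD}_N(\delta)\le(2eN'/D)^D\Big/\binom{N'}{N}\le(2e)^N\delta^{N-D}.\qquad∎$$

## 3. A block that remembers its sample

Let $d\ge120$ be a multiple of $8$. A *block of size $n$* consists of $d$ tables of $n$ cells each, and $E=\mathbb R^{[d]\times[n]}$ is the space of real functions on the cells. A *point* $y\in[n]^d$ selects the cell $(t,y_t)$ in each table $t$. We identify $y$ with the indicator vector of these cells, so that
$$\langle y,w\rangle=\sum_{t=1}^d w(t,y_t),\qquad w\in E.$$

Given a sample $S$ of $k$ points, a cell is *marked* if some point of $S$ selects it. Put
$$K=\{w\in E:\langle x,w\rangle=0\text{ for all }x\in S\}.$$
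Its orthogonal complement $K^\perp$ in $E$ is the span of $S$. In particular, vectors in $K^\perp$ vanish on unmarked cells. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

### 3.1 Regular samples

For $1\le j\le d/2$, let $\Gamma_j$ be the bipartite multigraph on the cells of tables $2j-1$ and $2j$ in which each sample point joins the two cells it selects. Let $\nu(v)$ be the number of cells in the component of a cell $v$.

**Definition 5.** The graph $\Gamma_j$ is *good* if it is a forest and $\sum_{v\in\Gamma_j}\nu(v)^2\le100n$. The sample is *regular* if $n/200\le k\le n/50$ and at least $d/4$ of the graphs are good.

**Lemma 6.** *If $n/200\le k\le n/50$, then $k$ independent uniform points form a regular sample with probability at least $1-e^{-d/5}$.*

**Proof.** The expected number of cycles in $\Gamma_j$, including double edges, is at most $\sum_{l\ge1}(k/n)^{2l}<0.01$.

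Explore the component of a cell one vertex at a time. At each step at most $k$ other vertices have been explored, so an undiscovered edge meets the current vertex with probability at most $1/(n-k)$. Hence $\nu(v)$ is dominated by the total size of a branching process with offspring law $\mathrm{Bin}(k,1/(n-k))$. This law has mean and variance at most $\lambda=1/49$, so
$$\mathbb E\,\nu(v)^2\le(1-\lambda)^{-2}+\lambda(1-\lambda)^{-3}<2.$$

By Markov's inequality, the sum in Definition 5 exceeds $100n$ with probability at most $0.04$. So each graph is good with probability at least $0.95$. The graphs are independent, and Hoeffding's inequality finishes the proof. ∎

For the rest of this section $S$ is regular. We renumber the pairs of tables so that $\Gamma_1,\Gamma_2,\Gamma_3$ are good, and we set $c_1=1/4000$.

**Lemma 7.** *We have $\dim K=dn-k$. If $\gamma$ is a standard Gaussian vector in $K^\perp$, then $\mathbb E\|\gamma\|_1\ge3c_1n\sqrt d$.*

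**Proof.** The incidence vectors of the edges of a forest are linearly independent, so the sample points are too.

Each good graph contains at least $k$ marked cells, so there are at least $kd/4$ in total. If a sample point $x$ selects $v$, then $x/\sqrt d$ is a unit vector of $K^\perp$, and therefore $\gamma(v)$ has variance at least $1/d$. Thus
$$\mathbb E\|\gamma\|_1\ge\frac{kd}{4}\sqrt{\frac{2}{\pi d}}\ge3c_1n\sqrt d.\qquad∎$$

### 3.2 Rounding

Put $\omega(y)=\nu(1,y_1)+\nu(2,y_2)$.

**Lemma 8.** *For every $z\in K$ there is an integer vector $[z]\in K$, depending measurably on $z$, such that*
$$\|[z]-z\|^2\le101dn,\qquad |\langle y,[z]-z\rangle|\le\tfrac32d\,\omega(y)\quad\text{for all points }y.$$

**Proof.** Choose a root in each tree of $\Gamma_1$. At the roots, and at all cells of tables $3,\dots,d$, round $z$ independently to a neighbouring integer, with mean-zero error. Then move away from the roots, using the equation $\langle x,[z]\rangle=0$ of each edge $x$ to determine the value at its child. The result is an integer vector in $K$.

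Since $z\in K$, the error $e=[z]-z$ satisfies
$$e(\text{child})=-e(\text{parent})-\sum_{t\ge3}e(t,x_t).$$
The last sum has absolute value at most $d$ and $L^2$ norm at most $\sqrt d$. For $v\in\Gamma_1$, the triangle inequality along the path to the root gives
$$|e(v)|\le d\,\nu(v),\qquad \mathbb E\,e(v)^2\le d\,\nu(v)^2.$$

Hence $|\langle y,e\rangle|\le d\,\omega(y)+d\le\frac32d\,\omega(y)$ for every outcome, and $\mathbb E\|e\|^2\le101dn$. Among the finitely many outcomes, take the first that meets this last bound. ∎

Let $b\in E$ equal $5/d$ on unmarked cells and $0$ on marked cells. Then $b\in K$. For $\alpha>0$ and $z\in K$, define
$$R_\alpha(z)=\alpha b+10\alpha\Big[\frac{z-\alpha b}{10\alpha}\Big]\in K.$$

Call $u\in E$ *$\alpha$-small* if it vanishes on unmarked cells and $\|u\|_\infty\le\alpha/d$. For such $u$, the vector $w=R_\alpha(z)+u$ satisfies
$$|\langle x,w\rangle|\le\alpha\quad(x\in S),\qquad \|w-z\|\le102\,\alpha\sqrt{dn}.\tag{2}$$

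The next lemma shows that rounding makes a fresh point exponentially less likely, in $d$, to have a small value.

**Lemma 9.** *Let $z$ be uniform on a centred sphere in $K$ of radius at least $\frac14\sqrt{\dim K}$. Let $y$ be an independent uniform point.*

1. *For every fixed $h\in E$, $\ \mathbb P(|\langle y,z+h\rangle|\le3\alpha)\le C(\alpha+n^{-2})$.*
2. *The probability that $|\langle y,R_\alpha(z)+u\rangle|\le3\alpha$ for some $\alpha$-small $u$ is at most $Ce^{-d/10}(\alpha d+n^{-2})$.*

**Proof.** Suppose that $(3,y_3)$ and $(4,y_4)$ lie in different components of $\Gamma_2$. Consider the vector supported on the component of $(3,y_3)$, equal to $1$ in table 3 and $-1$ in table 4. It lies in $K$ and has inner product $1$ with $y$. Hence $\|\Pi_Ky\|\ge\nu(3,y_3)^{-1/2}$. The same argument applies to $\Gamma_3$.

Let $\mathcal J$ be the event that the two cells of $y$ are connected both in $\Gamma_2$ and in $\Gamma_3$. Then $\mathbb P(\mathcal J)\le(100/n)^2$, and outside $\mathcal J$,
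$$\|\Pi_Ky\|^{-1}\le\omega'(y):=\nu(3,y_3)+\nu(5,y_5).$$
The variables $\omega,\omega'$ are independent, with means at most $100$ and $200$.

A coordinate of a uniform unit vector in dimension $q\ge3$ has density at most $\sqrt q/2$. So, for fixed $y\notin\mathcal J$, the density of $\langle y,z\rangle$ is at most $2\omega'(y)$. This proves part 1.

For part 2, suppose that $|\langle y,R_\alpha(z)+u\rangle|\le3\alpha$. This has two consequences.

First, Lemma 8 gives $|\langle y,z\rangle|\le20\alpha d\,\omega(y)$. For fixed $y$, this has probability at most
$$80\,\alpha d\,\omega(y)\omega'(y)+\mathbf 1_{\mathcal J}.\tag{3}$$

Second, let $U$ be the fraction of the cells of $y$ that are unmarked. Then
$$\alpha^{-1}\langle y,R_\alpha(z)+u\rangle\in10\mathbb Z+5U+[-(1-U),\,1-U].$$
If $U\ge0.7$, this set lies in $10\mathbb Z+[3.2,5]$ and misses $[-3,3]$. So more than $0.3d$ cells of $y$ are marked, and at least $d/4$ of them lie in tables $7,\dots,d$.

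At most a fraction $1/50$ of each table is marked. By Hoeffding's inequality, the event that at least $d/4$ of the cells of $y$ in tables $7,\dots,d$ are marked has probability at most $e^{-d/10}$. It is independent of $y_1,\dots,y_6$, which determine (3). Taking expectations proves part 2. ∎

## 4. Extracting a label from noise

A single block has far more dimensions than sample points, so a label there is no surprise. We now impose random linear equations on many blocks until fewer than $D$ dimensions remain.

The equations will be solved block by block. Rounding adds an error at each stage, but the freedom to choose an $\alpha$-small vector more than pays for it. The squared residual falls by a factor $1-c/d^3$ each time the block size doubles. After $d^4$ doublings it is exponentially small in $d$, and a final unrounded block absorbs it.

### 4.1 The observation space

Let $N\ge D$, with $\eta$ sufficiently small. Let $d$ be the largest multiple of $8$ with $2d^4\le\log(1/\eta)$. Then $d$ is large and $d\ge\frac12\log^{1/4}(1/\eta)$. Put
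$$L=d^4,\qquad M=d^{12}m.$$
Since $N\ge me^{2L}$, we have $N\ge4^LM$. Define
$$\pi_i=\frac{2^iM}{N}\quad(1\le i\le L),\qquad \pi_{L+1}=1-\sum_{i\le L}\pi_i\ge\frac12,\qquad n_i=100N\pi_i.$$

Let $\Omega$ be the disjoint union of the sets $[n_i]^d$, for $1\le i\le L+1$. The noise $\mu_0$ chooses block $i$ with probability $\pi_i$, and then a uniform point of that block.

Set $C_1=306^2$, $\kappa=c_1^2/C_1$ and $\tau=\kappa/d^3$. The target residuals $\rho_i$ and the widths $\alpha_i$ are
$$\rho_i=2M(1-\tau)^{i/2},\qquad \alpha_i=\frac{c_1\rho_{i-1}}{C_1d^{5/2}n_i}\quad(1\le i\le L),\qquad \alpha_{L+1}=\frac{\sqrt d\,\rho_L}{c_1n_{L+1}}.$$
Note that $\rho_L\le2Me^{-\kappa d/2}$.

Let $E_i$ be the space of block $i$, let $E_0=\mathbb R$, and let $W=E_0\oplus\dots\oplus E_{L+1}$. Thus $\dim W=1+100dN$. Let
$$G:W\to\mathbb R^p,\qquad p=100dN-N+M,$$
be a standard Gaussian matrix, independent of the sample. Almost surely,
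$$\dim\ker G=N+1-M\le D-1.$$

Embed $\ker G$ isometrically in $\mathbb R^{D-1}$, and define
$$\Psi_G(y)=\alpha_i^{-1}\,\Pi_{\ker G}\,y\qquad\text{for $y$ in block }i.$$
A vector $s=w_0+\dots+w_{L+1}\in\ker G$, with $w_i\in E_i$, then gives the function
$$\langle s,\Psi_G(y)\rangle=\langle y,w_i\rangle/\alpha_i\qquad\text{on block }i.\tag{4}$$

### 4.2 The algorithm

For the rest of this section, fix a sample of $N$ points that is regular in every block. Only $G$ is random.

Let $K_i\subset E_i$ be the space $K$ of block $i$. Put
$$q_i=\dim K_i,\qquad p_i=M+q_1+\dots+q_i.$$
By Lemma 7, $p_{L+1}=p$. All the $q_i$ and $p_i$ are at least $M$, and
$$dn_i/2\le p_i\le2dn_i\quad(1\le i\le L),\qquad p_L\le c_1^2\,n_{L+1}.\tag{5}$$

For $0\le i\le L+1$, let $H_i$ be the orthogonal complement of $G(K_{i+1}\oplus\dots\oplus K_{L+1})$ in $\mathbb R^p$, and write $P_i=\Pi_{H_i}$. Almost surely $\dim H_i=p_i$. Moreover, $P_iG$ maps $K_i$ bijectively onto the orthogonal complement of $H_{i-1}$ in $H_i$.

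Consequently, for each $a\in W$ there is a unique $Z_i(a)\in K_i$ with
$$P_iG\,(a+Z_i(a))=P_{i-1}Ga.\tag{6}$$

> **Algorithm 1: construction of a label.**
>
> 1. Set $s_0=w_0=\sqrt M\in E_0$ and $r_0=P_0Gs_0$.
> 2. For $i=1,\dots,L$:
>    - set $a_i=s_{i-1}$ and $z_i=Z_i(a_i)$;
>    - set $g_i=\Pi_{E_i}G^{\mathsf T}r_{i-1}$ and $u_i=-(\alpha_i/d)\operatorname{sign}(g_i)$;
>    - set $w_i=R_{\alpha_i}(z_i)+u_i$, $\ s_i=s_{i-1}+w_i$ and $r_i=P_iGs_i$.
> 3. Let $u\in E_{L+1}$ be the $\alpha_{L+1}$-small vector of least norm with $P_LGu=-r_L$. If there is none, set $u=0$. Put $h=\Pi_{K_{L+1}^\perp}u$.
> 4. Set $a_{L+1}=s_L+h$, $\ z_{L+1}=Z_{L+1}(a_{L+1})$ and $w_{L+1}=h+z_{L+1}$.
> 5. Return $s=s_L+w_{L+1}$.

The sign is taken coordinatewise, with $\operatorname{sign}(0)=0$. Since $r_{i-1}\in H_{i-1}$ is orthogonal to $GK_i$, we have $g_i\in K_i^\perp$. Hence $u_i$ is $\alpha_i$-small, and (2) applies. In the last block, $\langle x,w_{L+1}\rangle=\langle x,u\rangle$ for each sample point $x$. Therefore
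$$|\langle x,w_i\rangle|\le\alpha_i\qquad\text{for every sample point $x$ of every block }i.\tag{7}$$

It remains to show that $Gs=0$ with high probability, and that Lemma 9 applies to the $z_i$.

### 4.3 Analysis of the algorithm

We use the following published facts.

**Lemma 10.**

1. *(Gaussian concentration; see Ledoux, 2001.) A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.*
2. *(Gordon, 1985.) Let $B$ be a standard Gaussian operator from $\mathbb R^a$ to $\mathbb R^b$. Then $\mathbb E\|B\|_{\mathrm{op}}\le\sqrt a+\sqrt b$. If $\|\cdot\|_*\le\lambda\|\cdot\|$ is a norm on $\mathbb R^b$ and $\gamma$ is standard Gaussian there, then*
$$\mathbb E\min_{\|\theta\|=1}\|B\theta\|_*\ge\mathbb E\|\gamma\|_*-\lambda\sqrt a.$$
3. *(Hotelling's law; see Muirhead, 1982, Section 3.2.) Let $A$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $\gamma\in\mathbb R^b$ be an independent standard Gaussian vector. Then $\gamma^{\mathsf T}(A^{\mathsf T}A)^{-1}\gamma$ is distributed as a ratio $\chi^2_b/\chi^2_{a-b+1}$ of independent chi-squared variables.*

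**Lemma 11.** *For $1\le i\le L+1$, the conditional law of $z_i$ given $a_i$ is rotation invariant in $K_i$. Moreover, with probability at least $1-CLe^{-cd^2}$, all of the following hold:*

- *(a) $\|r_0\|\le2M$;*
- *(b) $\|g_i\|_1\ge c_1n_i\sqrt d\,\|r_{i-1}\|$ for $1\le i\le L$;*
- *(c) $\|P_iG|_{E_i}\|_{\mathrm{op}}\le3\sqrt{dn_i}$ for $1\le i\le L$;*
- *(d) $\|z_i\|^2\ge(1-d^{-5})\,\|a_i\|^2q_i/p_{i-1}$ for $1\le i\le L+1$;*
- *(e) $\|\Pi_{E_{L+1}}G^{\mathsf T}\theta\|_1\ge c_1n_{L+1}\sqrt d\,\|\theta\|$ for all $\theta\in H_L$.*

**Proof.** We use repeatedly that the restrictions of $G$ to fixed orthogonal subspaces are independent. Write $K_{\ge i}=K_i\oplus\dots\oplus K_{L+1}$.

The operator $P_{i-1}G$ vanishes on $K_{\ge i}$ and has range $H_{i-1}$. It determines $H_l$ and $P_lG$ for every $l\le i-1$, because $H_l$ is the orthogonal complement of $P_{i-1}G(K_{l+1}\oplus\dots\oplus K_{i-1})$ in $H_{i-1}$. Inspecting the algorithm, we see that $a_i$ is a function of $P_{i-1}G$. Also, $a_i$ is nonzero and orthogonal to $K_{\ge i}$.

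Let $O$ be an orthogonal map of $K_i$, extended by the identity on its complement in $W$. Replacing $G$ by $GO$ preserves its law, all the spaces $H_l$, and the operator $P_{i-1}G$. It therefore fixes $a_i$, and by (6) it replaces $z_i$ by $O^{-1}z_i$. This proves the rotation invariance.

(a) The space $H_0$ is independent of $G|_{E_0}$, so $\|r_0\|^2/M$ has law $\chi^2_M$. Apply Lemma 10(1).

(b) The vector $r_{i-1}$ depends only on the restrictions of $G$ to $E_0\oplus\dots\oplus E_{i-1}$ and $K_{\ge i}$. It is therefore independent of $G|_{K_i^\perp}$. Given $r_{i-1}$, the vector $g_i$ is $\|r_{i-1}\|$ times a standard Gaussian vector in $K_i^\perp$. The $\ell_1$ norm is $\sqrt{dn_i}$-Lipschitz, so Lemmas 7 and 10(1) bound the failure probability by $e^{-cn_i}$.

(c) Given $H_i$, this operator is a $p_i\times dn_i$ standard Gaussian matrix. Use (5) and Lemma 10(1,2).

(d) Condition on $G|_{K_{\ge i}}$ and on $P_{i-1}G$. This fixes $a_i$ and $A=P_iG|_{K_i}$. On the orthogonal complement of $K_{\ge i}$, the operator $(P_i-P_{i-1})G$ is still standard Gaussian, with values in the range of $A$. By (6),
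$$Az_i=-(P_i-P_{i-1})Ga_i.$$
So $z_i/\|a_i\|$ is conditionally a centred Gaussian vector with covariance $(A^{\mathsf T}A)^{-1}$.

Given $H_i$ alone, $A$ is a $p_i\times q_i$ standard Gaussian matrix. By Lemma 10(3), $\|z_i\|^2/\|a_i\|^2$ has the law of $\chi^2_{q_i}/\chi^2_{p_{i-1}+1}$. Both degrees of freedom are at least $M\ge d^{12}$. Hence (d) fails with probability at most $Ce^{-cM/d^{10}}\le Ce^{-cd^2}$.

(e) Given $H_L$, the map in (e) is a standard Gaussian operator from $H_L$ to $K_{L+1}^\perp$. Write $n=n_{L+1}$. By Lemma 7, Lemma 10(2) and (5), its minimum $\ell_1$ norm over the unit sphere has mean at least
$$3c_1n\sqrt d-\sqrt{dn\,p_L}\ge2c_1n\sqrt d.$$
This minimum is a $\sqrt{dn}$-Lipschitz function of the operator, so (e) fails with probability at most $e^{-cn}$.

A union bound completes the proof. ∎

**Lemma 12.** *If (a)–(e) hold, then $Gs=0$, and $\|z_i\|\ge\frac14\sqrt{q_i}$ for $1\le i\le L+1$.*

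**Proof.** We first show by induction that $\|r_i\|\le\rho_i$. The case $i=0$ is (a). For $1\le i\le L$, equation (6) gives
$$r_i=r_{i-1}+P_iG(w_i-z_i).$$
The rounding error $R_{\alpha_i}(z_i)-z_i$ lies in $K_i$, so it is orthogonal to $g_i$. Thus
$$\langle r_{i-1},P_iG(w_i-z_i)\rangle=\langle g_i,u_i\rangle=-\frac{\alpha_i}{d}\|g_i\|_1.$$
Write $t=\|r_{i-1}\|$. By (b), (c), (2) and the definition of $\alpha_i$,
$$\|r_i\|^2\le t^2-\frac{2c_1\alpha_in_i}{\sqrt d}\,t+C_1\alpha_i^2n_i^2d^2=t^2-2\tau\rho_{i-1}t+\tau\rho_{i-1}^2.$$
The right side is convex in $t$. Its values at $t=0$ and $t=\rho_{i-1}$ are $\tau\rho_{i-1}^2$ and $(1-\tau)\rho_{i-1}^2$. Both are at most $\rho_i^2$, which completes the induction.

Next consider the compact convex set
$$\{P_LGu:\ u\in E_{L+1}\text{ is $\alpha_{L+1}$-small}\}\subset H_L.$$
For $\theta\in H_L$, the vector $\Pi_{E_{L+1}}G^{\mathsf T}\theta$ is supported on marked cells. So the support function of this set is $(\alpha_{L+1}/d)\|\Pi_{E_{L+1}}G^{\mathsf T}\theta\|_1$, which is at least $\rho_L\|\theta\|$ by (e). The set therefore contains $-r_L$, and step 3 finds a solution.

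Since $P_LG$ vanishes on $K_{L+1}$, we have $P_LGh=-r_L$. As $P_{L+1}$ is the identity, (6) yields
$$Gs=P_LGa_{L+1}=r_L+P_LGh=0.$$

Finally, put $\sigma_i=\|s_i\|/\sqrt{p_i}$, so that $\sigma_0=1$. For $1\le i\le L$, the vectors $s_{i-1}$ and $z_i$ are orthogonal, and (d) gives
$$\|s_{i-1}+z_i\|^2\ge(1-d^{-5})\,\sigma_{i-1}^2\,p_i.$$
By (2) and (5), it follows that $\sigma_i\ge(1-d^{-5})\sigma_{i-1}-150\alpha_i$. Since $\alpha_i\le2^{-i}d^{-5/2}/50$, we obtain
$$\sigma_i\ge1-Ld^{-5}-3d^{-5/2}\ge\tfrac12\qquad(0\le i\le L).$$
For every $i\le L+1$ we have $\|a_i\|\ge\|s_{i-1}\|$. So (d) gives $\|z_i\|^2\ge(1-d^{-5})q_i/4\ge q_i/16$. ∎

## 5. A lower bound on false discoveries

Set $c_0=\kappa/14$ and
$$\epsilon=\exp\big(-c_0\log^{1/4}(1/\eta)\big).$$
We first treat the finite space $\Omega$.

**Proposition 13.** *If $\eta$ is sufficiently small, there is a deterministic map $\Psi:\Omega\to\mathbb R^{D-1}$ with the following property. With probability at least $1-\epsilon/2$, a sample of $N$ independent points from $\mu_0$ admits $s\in\mathbb R^{D-1}$ such that*
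$$|\langle s,\Psi\rangle|\le1\ \text{ on the sample},\qquad \mu_0\big(|\langle s,\Psi\rangle|\le3\big)<\epsilon\eta/2.$$

**Proof.** The number of sample points in block $i$ is binomial with mean $n_i/100\ge M$. By Chernoff's inequality and Lemma 6, the sample is regular in every block except with probability at most $(L+1)(2e^{-M/8}+e^{-d/5})$.

Fix such a sample, run Algorithm 1, and let $\mathcal G$ be the event that (a)–(e) hold. On $\mathcal G$ we have $s\in\ker G$, and (4) and (7) give the first inequality for $\Psi_G$. The measure in the second inequality is then
$$Q=\sum_{i=1}^{L+1}\pi_i\,\mathbb P_y\big(|\langle y,w_i\rangle|\le3\alpha_i\big),$$
where $y$ is uniform in block $i$.

To bound the $i$th term of $\mathbb E[Q\mathbf 1_{\mathcal G}]$, replace $\mathcal G$ by the larger event $\{\|z_i\|\ge\frac14\sqrt{q_i}\}$ and condition on $a_i$ and $\|z_i\|$. By Lemma 11, $z_i$ is then uniform on a sphere. For $i\le L$, apply Lemma 9(2). For $i=L+1$, apply Lemma 9(1), noting that $a_{L+1}$ determines $h$. Since $N\pi_i\le n_i$,
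$$
\begin{aligned}
N\,\mathbb E[Q\mathbf 1_{\mathcal G}]
&\le Ce^{-d/10}\sum_{i\le L}\Big(n_i\alpha_id+\frac1{n_i}\Big)+C\Big(n_{L+1}\alpha_{L+1}+\frac1{n_{L+1}}\Big)\\
&\le C\Big(LMe^{-d/10}+\sqrt d\,Me^{-\kappa d/2}+\frac1N\Big)\\
&\le me^{-\kappa d/3}.
\end{aligned}
$$
The last step holds for large $d$, because $L=d^4$, $M=d^{12}m$ and $N\ge e^{2L}$.

By Markov's inequality, the event that $\mathcal G$ holds and $Q\ge\eta e^{-\kappa d/6}$ has probability at most $e^{-\kappa d/6}$. For large $d$, both $e^{-\kappa d/6}$ and the sum of all the failure probabilities are at most $\frac12e^{-\kappa d/7}\le\epsilon/2$.

This estimate is over the sample and $G$ jointly. The map $\Psi_G$ does not depend on the sample, so by Fubini's theorem some fixed $G$ has the required property. ∎

We can now prove the main theorem.

**Theorem 14.** *There are absolute constants $c_0,\eta_0>0$ such that the following holds. Let $N\ge D$ satisfy $\eta=(N-D+1)/N\le\eta_0$, and put $\epsilon=\exp(-c_0\log^{1/4}(1/\eta))$.*

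*Then there is an isotropic probability measure $\mu$ on $\mathbb R^{D-1}$, with a smooth compactly supported density, that has the following property. With probability at least $1-\epsilon$, a cloud $\mathcal C$ of $N$ independent points from $\mu$ admits an affine function $f$ with*
$$f(\mathcal C)\subset[-1,1],\qquad \mu(|f|\le2)<\epsilon\eta.\tag{8}$$
*In particular, $\mathrm{FD}_N(\epsilon\eta)\ge1-\epsilon$ for affine features.*

**Proof.** Take $\Psi$ from Proposition 13, and choose one vector $s$ for each successful sample. There are finitely many samples, so these vectors have norm at most some $\beta>0$.

Let $\mu$ be the law of $\Psi(Y)+\xi$, where $Y$ has law $\mu_0$, and $\xi$ is independent with a smooth density supported in the ball of radius $1/(10\beta)$. Adding $\xi$ changes each $\langle s,\cdot\rangle$ by at most $0.1$.

Put $f(x)=\langle s,x\rangle/1.1$. Then $|f|\le1$ on the cloud. Moreover, $|f(\Psi(Y)+\xi)|\le2$ implies $|\langle s,\Psi(Y)\rangle|\le3$. This gives (8).

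The covariance of $\mu$ is invertible. An affine change of variables therefore makes $\mu$ isotropic, and it preserves the space of affine functions. ∎

For instance, when $N=D$ is large, the Gaussian threshold has order $1/D$. The noise of Theorem 14 has labels at level $D^{-1}\exp(-c_0\log^{1/4}D)$.

**Corollary 15.** *Consider affine features and isotropic noise with a smooth compactly supported density.*

1. *There are no constants $A,a>0$ for which*
$$\mathrm{FD}_N(\delta)\le\Big(\frac{A\,\delta\log^A(e/\eta)}{\eta}\Big)^{m}+Ae^{-aN}$$
*holds for all such noises, all $N\ge D$ and all $\delta$.*
2. *Let $\delta$ be sufficiently small, let $D\ge1/\delta$, and put $T=\exp(\frac{c_0}{2}\log^{1/4}(1/\delta))$. For $N=D+\lceil\delta TD\rceil$, some such noise has $\mathrm{FD}_N(\delta)\ge1-1/T$.*

**Proof.** For part 1, take $\delta=\epsilon\eta$ and let $\eta\to0$, so that $N\ge1/\eta\to\infty$. The right side tends to $0$. For the noise of Theorem 14, the left side tends to $1$.

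For part 2, we have $\eta\le3\delta T\le\sqrt\delta$. Hence $\epsilon\le T^{-3/2}$ and $\epsilon\eta\le\delta$, and Theorem 14 applies. ∎

The same effect occurs for the uniform noise used in the experiments of Lyons and Perez Arribas, with suitable features.

**Corollary 16.** *Let $N,D,\epsilon$ be as in Theorem 14, and let $\mu$ be uniform on $[-1,1]^2$. There are $D$ orthonormal polynomials, including the constant, such that with probability at least $1-\epsilon$ some $f$ in their span satisfies (8).*

**Proof.** Take $\Psi$ and $\beta$ as above. Let $Y:[-1,1]^2\to\Omega$ be a step function of the first coordinate with law $\mu_0$. Smooth the jumps of $\Psi\circ Y$ and apply the Weierstrass theorem. This gives a polynomial map within $1/(20\beta)$ of $\Psi\circ Y$, outside a set of measure $\epsilon/(2N)$.

Add small multiples of distinct monomials of high degree, so that the coordinates of this map and the constant $1$ become linearly independent while the error stays below $1/(10\beta)$. Then orthonormalise, which does not change the span.

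The sample avoids the exceptional set with probability at least $1-\epsilon/2$. That set adds at most $\epsilon/(2N)\le\epsilon\eta/2$ to the measure in (8). The argument of Theorem 14 now applies. ∎

**Remark 17.** These polynomials are specially chosen, and their degree is not controlled. Corollary 16 makes no claim about the space of all polynomials of a given degree.

## 6. Conclusion

Just past the interpolation threshold, Gaussian noise has false labels at a level of order $\eta$. We have shown that other noises, satisfying the hypotheses of Lyons and Perez Arribas, have them at level $\eta\exp(-c_0\log^{1/4}(1/\eta))$. Their false discovery bound therefore cannot be sharpened to the form (1), even with a polylogarithmic loss. Our constants are very small, so the result is asymptotic.

The true worst-case level remains open. For $N>D$ and features containing the constants, Proposition 4 shows that false labels are unlikely below $\exp(-C/\eta)$, which is far from our example. In particular, we do not know whether some fixed power of $\eta$ is safe for every noise.
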